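# How Many Models Are Fair? Rankwise Proportionality Under Concave Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A model in federated learning is *β-rankwise proportional* if each of the $n$ agents ranks it within her top $\beta$ fraction of models. Such a model is known to exist for $\beta=1-1/n$, but the fair models may have measure zero. We study how far this guarantee improves when the models form a convex body and the utilities are continuous and concave, with level sets of measure zero.

For $p\le 1/e$, we prove that at least a $(1-ep)^n$ fraction of the models is $(1-p)$-rankwise proportional, in every dimension. In particular, for $n\ge3$ a random model is rankwise proportional with constant probability. The proof is a correlation inequality for arbitrary convex sets of measure at least $1-1/e$ under any log-concave density. We construct instances that match the bound up to a factor $O(\sqrt n)$ when $p$ is bounded away from $1/e$.

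We then consider instances with normalized footrule heterogeneity $\delta$. Under the same assumptions, the known guarantee $\sqrt{2(n-1)\delta}$ improves to $\sqrt{2(e-1)\delta}$, which is independent of $n$ and optimal up to a constant factor. Between these two scales, and for $\beta\le1/2$, the worst-case fraction of $\beta$-rankwise proportional models is $\beta\exp(-(e+o(1))n\delta/\beta^2)$.

## 1. Introduction

In federated learning (FL), agents with different data must settle on a single model. Anonymous Authors (n.d.), henceforth *the source paper*, judge this choice by its *rank*: the fraction of models that an agent likes at least as much. They show by a pigeonhole argument that all $n$ agents can be given rank essentially $1-1/n$. If the rankings are within normalized footrule distance $\delta$ of one another, they obtain rank $\sqrt{2(n-1)\delta}$. Their algorithm `RankFF` runs in polynomial time for concave utilities on a convex set of models, but neither guarantee uses this structure.

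One consequence of concavity is known. By the inequality of Grünbaum (1960), the centroid has rank at most $1-1/e$ for every agent. Caplin & Nalebuff (1991) used this inequality in voting, and Alamdari et al. (2024) used it for quantile fairness with linear utilities, where they also showed that the constant is tight. Two issues remain.

- *Existence says little about a random model.* One objection of the source paper to classical proportionality is that a random model can already satisfy it. To see whether rankwise proportionality escapes this objection, we need the *measure* of the fair models. At $\beta=1-1/n$, the pigeonhole argument gives the lower bound zero.
- *The heterogeneity guarantee fades in large federations.* For any fixed $\delta>0$, the bound $\sqrt{2(n-1)\delta}$ is vacuous once $n$ is large.

We therefore ask:

> *Under concave utilities, how many models must be fair? How does the answer depend on the number of agents, the dimension, and the heterogeneity?*

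**Abundance of Fair Models.** We prove that
$$\mu(C_1\cap\dots\cap C_n)\ \ge\ \prod_{i=1}^n(1-ep_i)$$
whenever $\mu$ has a log-concave density and each $C_i$ is a convex set missing at most $p_i\le1/e$ of the mass (Theorem 3.1). For $n\ge3$, it follows that a fraction $(1-e/n)^n$ of the models is rankwise proportional (Theorem 3.2). This fraction tends to $e^{-e}\approx0.066$.

**Nearly Matching Instances.** We construct polytopes with linear utilities for which the fraction of fair models can be computed exactly. They show that $(1-ep)^n$ has the correct exponential rate for every $p<1/e$ (Theorem 4.1). This also determines asymptotically the guarantee available from a growing pool of at most $e^{O(n)}$ random models (Corollary 4.2).

**Heterogeneity.** Under concavity, the number $n$ in the source paper's footrule bound can be replaced by $e$ (Theorem 5.1). The scale $\sqrt{n\delta}$ keeps a meaning: below it, fair models can be exponentially rare. We find the exact exponent for $\sqrt\delta\ll\beta\ll\sqrt{n\delta}$ and $\beta\le1/2$ (Theorem 5.2).

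**Earlier Inequalities and Techniques.** Product lower bounds for intersections of convex sets are known for the Gaussian measure. They cover symmetric slabs (Šidák, 1967), symmetric convex sets (Royen, 2014), and centered convex sets (Nakamura & Tsuji, 2025). Theorem 3.1 needs no symmetry or centering and allows every log-concave density. In exchange, it needs large sets and loses a factor $e$, which is unavoidable. It resembles the local lemma (Erdős & Lovász, 1975), but assumes no independence. Estimates based on half-space depth concern all half-spaces at once and are exponentially small in the dimension (Brazitikos et al., 2022). Chaudhury et al. (2024) extend rank guarantees to coalitions, again as an existence result.

Our proof borrows three ideas. Majorizing a one-dimensional log-concave tail by a hinge function at the cost of a factor $e$ appears in Pinelis (1998) and Bentkus (2004). Optimizing the scalings of several constraints inside one hinge appears in Chen et al. (2010). Eliminating constraints one at a time while tracking an infimum follows the capacity method of Gurvits (2008). Our key step shows that the factor $e$ suffices for an *arbitrary convex set*, regardless of its dimension or number of facets.

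## 2. Preliminaries

**Problem Setting.** The set of models is a convex body $P\subset\mathbb R^N$, that is, a compact convex set with nonempty interior. Let $\mu$ be the uniform probability measure on $P$. Each agent $i\in[n]$ has a continuous utility $u_i:P\to\mathbb R$ whose level sets have measure zero. Adding a constant makes $u_i$ nonnegative and changes nothing below. An instance $I$ is *concave* if every $u_i$ is concave.

As in the source paper, $\mathsf{rank}_i(\theta)=\mu\{\theta':u_i(\theta')\ge u_i(\theta)\}$.

**Definition 1.** (Fair fraction) Let $C_i(\beta)=\{\theta\in P:\mathsf{rank}_i(\theta)\le\beta\}$. The models in $\bigcap_iC_i(\beta)$ are *β-rankwise proportional*, and
$$V_I(\beta)=\mu\Big(\bigcap_{i\in[n]}C_i(\beta)\Big).$$
*Rankwise proportional* refers to $\beta=1-1/n$.

**Definition 2.** (Footrule heterogeneity) Let
$$\delta(I)=\max_{i,j}\int|\mathsf{rank}_i-\mathsf{rank}_j|\,d\mu .$$
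This is the continuous form of the quantity $h(I)/m$ in Theorem 4.2 of the source paper.

Since level sets are null, $\mathsf{rank}_i$ is a continuous nonincreasing function of $u_i$, and it is uniformly distributed on $[0,1]$ under $\mu$. In a concave instance, $C_i(\beta)$ is therefore a compact convex set of measure $\beta$.

**Log-Concavity.** A function $f\ge0$ is log-concave if $\log f$ is concave, with the value $-\infty$ allowed. Uniform densities on convex bodies are examples. Log-concave probability densities have finite first moments. We use two published facts.

- **(P)** Integrating out some variables of a log-concave function gives a log-concave function (Prékopa, 1973).
- **(G)** If $\nu$ has a log-concave probability density and $\ell$ is a nonconstant affine function with $\int\ell\,d\nu\ge0$, then $\nu\{\ell>0\}\ge1/e$ (Grünbaum, 1960; Lovász & Vempala, 2007, Lemma 5.4).

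## 3. Rankwise Proportional Models and Their Abundance

### 3.1. An Inequality for Convex Sets

**Theorem 3.1.** *Let $\mu$ be a probability measure on $\mathbb R^N$ with a log-concave density. Let $C_1,\dots,C_n$ be convex sets with $\mu(C_i)\ge1-p_i$, where $0\le p_i\le1/e$. Then*
$$\mu(C_1\cap\dots\cap C_n)\ge\prod_{i=1}^n(1-ep_i).$$

*Proof sketch.* We first find convex functions $\varphi_i\ge0$ that exceed $1$ outside $C_i$ and have mean at most $ep_i+\varepsilon$. To do so, we approximate $C_i$ by a polytope and optimize one slope per facet. The optimality conditions produce disjoint convex cells, and (G) applies in each cell.

We then replace the indicators of the sets $\{\varphi_i\le1\}$, one at a time, by exponentials of $-\varphi_i$. Each replacement preserves log-concavity and costs a factor $1-ep_i-\varepsilon$. When no indicator remains, Jensen's inequality finishes the argument. Appendix A gives the full proof. □

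### 3.2. Abundance in the Continuous FL Setting

**Theorem 3.2.** *Every concave instance with $n$ agents satisfies $V_I(1-p)\ge(1-ep)^n$ for $0\le p\le1/e$. In particular, for $n\ge3$, at least a $(1-e/n)^n$ fraction of the models is rankwise proportional.*

*Proof.* Apply Theorem 3.1 to the sets $C_i(1-p)$. □

**Implications.** The quantity $(1-e/n)^n$ increases with $n\ge3$ and tends to $e^{-e}$. Thus, in concave instances, a model drawn without looking at any data is rankwise proportional with constant probability.

Both hypotheses are needed. For $n=2$, the utilities $\theta$ and $1-\theta$ on $[0,1]$ leave a single fair model (Example 2 of the source paper). Without concavity, let $u_i(\theta)$ be the distance from $\theta\in[0,1]$ to $i/n$ modulo $1$. Then only finitely many models are rankwise proportional.

## 4. Limits of the Guarantee

**Theorem 4.1.** *Let $n\ge3$, $0<p<1/e$ and $q=ep$. There is an instance with linear utilities in dimension $n-1$ such that*
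$$V_I(1-p)\le K_q\sqrt{1+qn}\,(1-q)^n,\qquad K_q=\frac{7e^{2/(1-q)}}{1-q}.$$
*For every $n\ge220$, there is also such an instance with $V_I(1-1/n)<0.175$.*

*Proof sketch.* The agents divide one unit of utility. Shares may be negative, but any $r$ shares must have a nonnegative sum. Each agent then has a negative share on about an $r/(en)$ fraction of the models. The models with no negative share form a simplex, whose relative volume is $(1-r/n)^{n-1}$ up to a factor $O(\sqrt r)$. Appendix B computes both quantities exactly, also for fractional $r$. □

**Implications.** No smaller constant can replace $e$ in Theorem 3.1. For $n\ge220$, the worst-case fraction of rankwise proportional models in concave instances lies between $0.064$ and $0.175$.

The two theorems also describe selection from a finite random pool. In the next statement, ranks are still measured against all of $P$.

**Corollary 4.2.** *Let $m=m(n)\to\infty$ with $\ln m=O(n)$, put $p_m=(1-m^{-1/n})/e$, and fix $\varepsilon\in(0,1)$. Draw $m$ models independently from $\mu$.*

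1. *In every concave instance, with probability $1-o(1)$ one of them is $(1-(1-\varepsilon)p_m)$-rankwise proportional.*
2. *In some instances with linear utilities, with probability $1-o(1)$ none of them is $(1-(1+\varepsilon)p_m)$-rankwise proportional.*

For independent rankings the corresponding threshold is $1-m^{-1/n}$. The worst dependence that concavity permits therefore costs asymptotically a factor $e$.

## 5. Heterogeneity and Tight Fairness Guarantees

We now bring in the footrule distance. The proofs for this section are in Appendix C.

### 5.1. Existence

**Theorem 5.1.** *Let $I$ be a concave instance with $\delta(I)\le\delta$, and put $\beta_0=\sqrt{2(e-1)\delta}$. Then a $\beta_0$-rankwise proportional model exists, and for $\beta_0<\beta\le1$,*
$$V_I(\beta)\ge\frac{e\beta}{2(e-1)}\Big(1-\frac{\beta_0}{\beta}\Big)^{n-1}.$$
*Conversely, for all $n\ge2$ and $0<\delta\le1$, some concave instance with $\delta(I)\le\delta$ has no $\beta$-rankwise proportional model for any $\beta<\sqrt\delta/2$.*

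### 5.2. Abundance

Let $V^*(n,\delta,\beta)$ be the infimum of $V_I(\beta)$ over all concave instances, in all dimensions, with $n$ agents and $\delta(I)\le\delta$.

**Theorem 5.2.** *Along any sequence of parameters with $0<\beta\le1/2$, $\delta/\beta^2\to0$ and $n\delta/\beta^2\to\infty$,*
$$V^*(n,\delta,\beta)=\beta\exp\Big(-(e+o(1))\frac{n\delta}{\beta^2}\Big).$$

*Proof sketch.* We condition $\mu$ on the top $\gamma$ fraction of agent 1, which preserves log-concavity. For a suitable $\gamma$, the conditional masses rejected by the other agents sum to at most $(1+o(1))n\delta/\beta^2$, and Theorem 3.1 applies. For the converse, we add to the instance of Theorem 4.1 a coordinate on which all agents agree. This essentially confines their disagreement to the best models. □

**Discussion of Theorems 5.1 and 5.2.** Concave instances have two thresholds. Fair models are guaranteed to exist from rank $\Theta(\sqrt\delta)$ onward, for any number of agents. Until the rank reaches order $\sqrt{n\delta}$, they can be an exponentially small part of each agent's top set. In that range, a fair model is always available to an optimizer, while uniform sampling can need $\beta^{-1}\exp((e+o(1))n\delta/\beta^2)$ draws to find one.

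## 6. Conclusion

Under concave utilities, rankwise proportionality holds on a constant fraction of the models once $n\ge3$, and the footrule guarantee does not depend on the number of agents. Our examples show that the exponents in Theorems 3.2 and 5.2 are optimal.

Two constants remain undetermined. For large $n$, the worst-case fraction of rankwise proportional models lies in $[0.064,0.175]$. The best coefficient of $\sqrt\delta$ in Theorem 5.1 lies in $[1/2,1.86]$. We also do not know whether the polytopes of Appendix B are exactly extremal.

## References

Alamdari, P. A., Ebadian, S., and Procaccia, A. D. Policy aggregation. In *NeurIPS*, 2024. arXiv:2411.03651.

Anonymous Authors. Model-agnostic and fair federated learning under heterogeneous preferences. Manuscript submitted to ICML, n.d.

Artstein-Avidan, S., Einhorn, K., Florentin, D. I., and Ostrover, Y. On Godbersen's conjecture. *Geometriae Dedicata*, 178, 2015.

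Bentkus, V. On Hoeffding's inequalities. *Annals of Probability*, 32, 2004.

Brazitikos, S., Giannopoulos, A., and Pafis, M. Half-space depth of log-concave probability measures. arXiv:2201.11992, 2022.

Caplin, A. and Nalebuff, B. Aggregation and social choice: A mean voter theorem. *Econometrica*, 59, 1991.

Chaudhury, B. R., Murhekar, A., Yuan, Z., Li, B., Mehta, R., and Procaccia, A. D. Fair federated learning via the proportional veto core. In *ICML*, 2024.

Chen, W., Sim, M., Sun, J., and Teo, C.-P. From CVaR to uncertainty set: Implications in joint chance-constrained optimization. *Operations Research*, 58, 2010.

Erdős, P. and Lovász, L. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

Gurvits, L. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. *Electronic Journal of Combinatorics*, 15, 2008.

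Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

Nakamura, S. and Tsuji, H. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

Pinelis, I. Optimal tail comparison based on comparison of moments. In *High Dimensional Probability*, 1998.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

Royen, T. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48, 2014.

Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

## A. Proof of Theorem 3.1

Let $f$ be the log-concave density of $\mu$.

**Lemma 1.** *Let $C$ be convex with $\mu(C)\ge1-p>0$, and let $\varepsilon>0$. There is a convex function $\varphi:\mathbb R^N\to[0,\infty)$ with $\{\varphi\le1\}\subseteq C$ and $\int\varphi\,d\mu\le ep+\varepsilon$.*

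*Proof.* Let $O$ be the interior of the convex set $C\cap\{f>0\}$. Boundaries of convex sets are null, so $\mu(O)=\mu(C)$. The set $O$ is an increasing union of polytopes. Hence there is a full-dimensional polytope $Q\subset O$ with $\mu(Q^c)\le p+\varepsilon/(2e)$.

Write $Q=\{\ell_1\le0,\dots,\ell_M\le0\}$, with one nonconstant affine function per facet. No $\ell_j$ is a positive multiple of another. Also $\mu\{\ell_j>0\}>0$ for every $j$, because $f>0$ on a neighborhood of $Q$.

Fix $\eta>0$ with $\eta\sum_j\int|\ell_j|\,d\mu\le\varepsilon/2$. For $s\in[\eta,\infty)^M$, define
$$\varphi_s=\max\{0,\,1+s_1\ell_1,\dots,1+s_M\ell_M\},\qquad \Phi(s)=\int\varphi_s\,d\mu .$$
Each $\varphi_s$ is convex and nonnegative, and $\{\varphi_s\le1\}=Q$. The function $\Phi$ is continuous, and $\Phi(s)\ge s_j\int(\ell_j)_+\,d\mu$ for every $j$. It therefore attains its minimum. Fix a minimizer $s$.

Let $A_j$ be the set where $1+s_j\ell_j$ is the unique largest term in $\varphi_s$. The sets $A_j$ are convex and pairwise disjoint. The $M+1$ terms are distinct affine functions, so ties occur only on a null set. Dominated convergence gives
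$$\frac{\partial\Phi}{\partial s_j}(s)=\int_{A_j}\ell_j\,d\mu=:d_j .$$
By minimality, $d_j\ge0$, and $d_j=0$ unless $s_j=\eta$.

If $\mu(A_j)>0$, then $\mu$ conditioned on $A_j$ has a log-concave density. Since $d_j\ge0$, fact (G) yields
$$\mu(A_j)\le e\,\mu(A_j\cap\{\ell_j>0\}).$$
This is trivial if $\mu(A_j)=0$. The sets on the right are disjoint subsets of $Q^c$, so $\sum_j\mu(A_j)\le e\,\mu(Q^c)$. Consequently,
$$\Phi(s)=\sum_j\mu(A_j)+\sum_js_jd_j\le e\,\mu(Q^c)+\eta\sum_j\int|\ell_j|\,d\mu\le ep+\varepsilon .\qquad\square$$

**Lemma 2.** *Let $\rho$ be a finite measure with a log-concave density, possibly zero. Let $\varphi:\mathbb R^N\to[0,\infty)$ be convex and let $0<q<1$. Then*
$$\rho\{\varphi\le1\}\ge(1-q)\inf_{t\ge0}\int e^{-t(\varphi-q)}\,d\rho .$$

*Proof.* Let $F(x)=\rho\{\varphi\le x\}$. This function is nondecreasing. It is log-concave by (P), because $\{(\theta,x):\varphi(\theta)\le x\}$ is convex.

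If $F(x)=0$ for all $x<1$, then $\varphi\ge1>q$ holds $\rho$-almost everywhere, and the infimum is zero. Otherwise $\log F$ is finite near $1$ and has a supergradient $\sigma\ge0$ there, so
$$F(x)\le F(1)e^{\sigma(x-1)}\quad\text{for all }x .$$
If $\sigma=0$, then $\rho(\mathbb R^N)=F(1)$, and $t=0$ proves the claim. If $\sigma>0$, take $t=\sigma/q>\sigma$. Since $\varphi\ge0$,
$$\int e^{-t\varphi}d\rho=\int_0^\infty te^{-tx}F(x)\,dx\le F(1)e^{-\sigma}\frac{t}{t-\sigma}=\frac{F(1)e^{-tq}}{1-q}.\qquad\square$$

*Proof of Theorem 3.1.* We may assume that every $p_i<1/e$. Choose $\varepsilon>0$ so that $q_i:=ep_i+\varepsilon<1$ for all $i$. Let $\varphi_i$ be given by Lemma 1 for $C_i$. For $0\le k\le n$, put
$$Z_k=\inf_{t_1,\dots,t_k\ge0}\int\exp\Big(-\sum_{i\le k}t_i(\varphi_i-q_i)\Big)\prod_{i>k}\mathbf 1\{\varphi_i\le1\}\,d\mu .$$
Then $Z_0\le\mu(\bigcap_iC_i)$. Since $\int\varphi_i\,d\mu\le q_i$, Jensen's inequality gives $Z_n\ge1$.

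Fix $k\ge1$ and $t_1,\dots,t_{k-1}\ge0$. The measure
$$d\rho=\exp\Big(-\sum_{i<k}t_i(\varphi_i-q_i)\Big)\prod_{i>k}\mathbf 1\{\varphi_i\le1\}\,d\mu$$
is finite and has a log-concave density. Lemma 2 gives $\rho\{\varphi_k\le1\}\ge(1-q_k)Z_k$. Taking the infimum over $t_1,\dots,t_{k-1}$, we obtain $Z_{k-1}\ge(1-q_k)Z_k$.

Hence $\mu(\bigcap_iC_i)\ge\prod_i(1-q_i)$. Letting $\varepsilon\to0$ completes the proof. □

## B. Missing Proofs from Section 4

### B.1. The Construction

Let $0<r<n$ be real and let $k=\lfloor r\rfloor$. For $x\in\mathbb R^n$ with sorted coordinates $x_{(1)}\le\dots\le x_{(n)}$, define the concave function
$$S_r(x)=\min\Big\{\langle w,x\rangle:w\in[0,1]^n,\ \sum_iw_i=r\Big\}=x_{(1)}+\dots+x_{(k)}+(r-k)x_{(k+1)} .$$
Let
$$P_{n,r}=\Big\{x\in\mathbb R^n:\sum_ix_i=1,\ S_r(x)\ge0\Big\}.$$
We identify the hyperplane $\sum_ix_i=1$ with $\mathbb R^{n-1}$ by dropping the last coordinate. The set $P_{n,r}$ is convex and contains the standard simplex $\Delta_n$, whose volume is $1/(n-1)!$.

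A volume formula of the same form as the first one below appears in Artstein-Avidan et al. (2015), for the convex hull of a simplex and a negative multiple of it.

**Lemma 3.** *Let $n\ge3$ and $1<r<n$. Then $P_{n,r}$ is a convex body, and under its uniform measure,*
$$F_{n,r}:=\mu(\Delta_n)=\binom{n-1}{k}^{-1}\Big(\frac{n-r}{r}\Big)^k,\qquad p_{n,r}:=\mu\{x_i<0\}=\frac{k}{n-1}\Big(1-\frac1r\Big)^k .$$

*Proof.* We first compute the volume for any $n\ge2$ and $0<r<n$. By symmetry, it suffices to consider the region $x_1\le\dots\le x_n$. Use the coordinates $g_j=x_{j+1}-x_j\ge0$ for $j\in[n-1]$. Then
$$nx_1=1-\sum_j(n-j)g_j,\qquad S_r(x)=rx_1+\sum_j(r-j)_+\,g_j .$$
In this region, $\Delta_n$ is given by $\sum_j(n-j)g_j\le1$. The set $P_{n,r}$ is given by $\sum_jc_jg_j\le1$, where $c_j=j(n-r)/r$ for $j\le k$ and $c_j=n-j$ for $j>k$. All $c_j$ are positive, so $P_{n,r}$ is bounded, and
$$\frac{\operatorname{vol}P_{n,r}}{\operatorname{vol}\Delta_n}=\prod_{j\le k}\frac{(n-j)r}{j(n-r)}=\binom{n-1}{k}\Big(\frac r{n-r}\Big)^k. \tag{1}$$

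Now let $n\ge3$ and $r>1$, and consider $x=(-t,y)$ with $t>0$. We claim that $S_r(x)\ge0$ if and only if $S_{r-1}(y)\ge t$. Taking $w_1=1$ proves necessity. For sufficiency, note that $S_a(y)/a$ is nondecreasing in $a$. So $S_{r-1}(y)\ge t>0$ implies $S_a(y)\ge t$ for $r-1\le a\le n-1$. Every admissible $w$ then satisfies $\langle w,x\rangle\ge-t+S_{r-w_1}(y)\ge0$.

Put $\tau=(r-1)/(n-r)$ and $z=y-\frac t{r-1}\mathbf 1$. The slice of $P_{n,r}$ at $x_1=-t$ becomes
$$S_{r-1}(z)\ge0,\qquad\sum_jz_j=1-t/\tau .$$
For $t<\tau$ this is $(1-t/\tau)P_{n-1,r-1}$. For $t>\tau$ it is empty, because $S_{r-1}(z)\le\frac{r-1}{n-1}\sum_jz_j$. Integrating over $t$ and applying (1) to $P_{n-1,r-1}$, we get
$$\operatorname{vol}(P_{n,r}\cap\{x_1<0\})=\frac{\tau}{n-1}\operatorname{vol}P_{n-1,r-1}=\binom{n-2}{k-1}\frac{\tau^k}{(n-1)!}.$$
Dividing by the volume in (1) gives $p_{n,r}$. □

**Lemma 4.** *Let $0<p<1/e$ and $q=ep$, and suppose that $r=\lfloor q(n-1)\rfloor\ge2$. Then $p_{n,r}\le p$ and $F_{n,r}\le K_q\sqrt{1+qn}\,(1-q)^n$.*

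*Proof.* Here $k=r$, so $p_{n,r}\le r/(e(n-1))\le p$.

Let $a=r/n$ and $b=\binom{n-1}{r}a^r(1-a)^{n-1-r}$. Then $F_{n,r}=(1-a)^{n-1}/b$. Since $r=na$ is a mode of the distribution $\mathrm{Bin}(n-1,a)$, the number $b$ is its largest point mass. The variance is at most $r$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $4\sqrt r+1\le5\sqrt r$ integers. Hence $b\ge1/(7\sqrt r)$.

Finally, $a\ge q-2/n$, so $(1-a)^{n-1}\le(1-q)^{n-1}e^{2/(1-q)}$. Combining these estimates with $r\le qn$ proves the lemma. □

### B.2. Proof of Theorem 4.1

Take $P=P_{n,r}$ and $u_i(x)=x_i$. A model has rank at most $1-p_{n,r}$ for agent $i$ exactly when $x_i\ge0$. Thus
$$V_I(1-p)\le V_I(1-p_{n,r})=F_{n,r}\qquad\text{whenever }p\ge p_{n,r}.$$

If $q(n-1)\ge2$, the first claim follows from Lemma 4. Otherwise,
$$(1-q)^{n-1}\ge e^{-q(n-1)/(1-q)}\ge e^{-2/(1-q)},$$
so the claimed bound exceeds $1$ and holds trivially.

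For the second claim, take $r=13/4$, so that $k=3$. Then $p_{n,r}=\frac{2187}{2197(n-1)}$, which is at most $1/n$ for $n\ge220$. Moreover,
$$F_{n,r}=\frac6{r^3}\cdot\frac{(n-r)^3}{(n-1)(n-2)(n-3)}\le\frac{384}{2197}<0.175 .\qquad\square$$

### B.3. Proof of Corollary 4.2

Let $q=ep_m$. Then $(1-q)^n=1/m$ and $qn\le\ln m$, and $q$ is bounded away from $1$.

For the first claim, Theorem 3.2 and Bernoulli's inequality show that each draw succeeds with probability at least
$$(1-(1-\varepsilon)q)^n\ge(1-q)^{(1-\varepsilon)n}=m^{-1+\varepsilon}.$$
All draws fail with probability at most $\exp(-m^\varepsilon)$.

For the second claim, we may decrease $\varepsilon$ so that $(1+\varepsilon)q$ stays bounded away from $1$. Bernoulli's inequality gives $(1-(1+\varepsilon)q)^n\le m^{-1-\varepsilon}$. In the instance of Theorem 4.1, the expected number of successes is therefore $O(\sqrt{1+\ln m}\;m^{-\varepsilon})=o(1)$. □

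## C. Missing Proofs from Section 5

### C.1. Two Lemmas

**Lemma 5.** *Let $I$ be concave with $\delta(I)\le\delta$, and let $0<\gamma\le\beta\le1$. For $j\ge2$, put $x_j(\gamma)=\mu(C_1(\gamma)\setminus C_j(\beta))$. Then*
$$x_j(\gamma)^2+(\beta-\gamma)x_j(\gamma)\le\frac\delta2,\qquad\int_0^\beta x_j(g)\,dg\le\frac\delta2. \tag{2}$$
*If $x_j(\gamma)\le\gamma/e$ for all $j\ge2$, then*
$$V_I(\beta)\ge\gamma\prod_{j\ge2}\Big(1-\frac{e\,x_j(\gamma)}\gamma\Big). \tag{3}$$

*Proof.* Write $U_i=\mathsf{rank}_i$. Since $U_1$ and $U_j$ have the same mean, $\int(U_j-U_1)_+\,d\mu\le\delta/2$.

Let $B=\{U_1\le\gamma,\ U_j>\beta\}$ and $x=\mu(B)=x_j(\gamma)$. On $B$,
$$U_j-U_1=(U_j-\beta)+(\beta-\gamma)+(\gamma-U_1),$$
and all three terms are nonnegative. Since $U_j$ is uniform, $\mu(B\cap\{U_j-\beta>s\})\ge x-s$ for $s\ge0$. Hence $\int_B(U_j-\beta)\,d\mu\ge x^2/2$. Likewise $\int_B(\gamma-U_1)\,d\mu\ge x^2/2$. This proves the first inequality in (2).

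The second follows from Fubini's theorem:
$$\int_0^\beta x_j(g)\,dg=\int_{\{U_j>\beta\}}(\beta-U_1)_+\,d\mu\le\int(U_j-U_1)_+\,d\mu .$$

For (3), apply Theorem 3.1 to the sets $C_j(\beta)$, $j\ge2$, under $\mu$ conditioned on the convex set $C_1(\gamma)\subseteq C_1(\beta)$. □

**Lemma 6.** *Let $v_1,\dots,v_n$ be affine functions on a convex body $K$, each negative on a fraction $p\in(0,1/2]$ of $K$. Let $0<\beta\le1/2$ and $L=\beta/(1-p)$, and suppose that*
$$\delta>\beta^2\,\frac{p(1+p)}{(1-p)^2}.$$
*Then there is a concave instance on $K\times[0,1]$ with $\delta(I)\le\delta$ in which*
$$C_i(\beta)=\{v_i\ge0\}\times[0,L],$$
*and $\mathsf{rank}_i(x,z)\ge\beta$ whenever $v_i(x)\le0$.*

*Proof.* Note that $L\le1$. For $0<\eta<1$, let
$$\psi(z)=\min\{\eta(L-z),\,(L-z)/\eta\},\qquad u_i(x,z)=\min\{v_i(x),\psi(z)\}.$$
These utilities are continuous and concave, and their level sets are null.

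The set $\{u_i\ge0\}=\{v_i\ge0\}\times[0,L]$ has measure $\beta$. So $u_i\ge0$ implies rank at most $\beta$, and $u_i\le0$ implies rank at least $\beta$. If $u_i(\theta)<0$, then $\{u_i(\theta)<u_i<0\}$ is nonempty and relatively open, so the rank of $\theta$ exceeds $\beta$. This proves the claims about ranks.

To bound $\delta(I)$, let $\eta\to0$. For almost every $(x,z)$, the value $\mathsf{rank}_i(x,z)$ converges to

- $z$, if $z>L$;
- $(1-p)z$, if $z<L$ and $v_i(x)>0$;
- $L\cdot\Pr_{x'\in K}[v_i(x')\ge v_i(x)]\in[\beta,L]$, if $z<L$ and $v_i(x)<0$.

The limits for agents $i$ and $j$ agree unless $z<L$ and $\min\{v_i(x),v_j(x)\}<0$. In that case they differ by at most $L-(1-p)z$. By dominated convergence,
$$\limsup_{\eta\to0}\delta(I)\le2p\int_0^L\big(L-(1-p)z\big)\,dz=p(1+p)L^2<\delta .$$
Any sufficiently small $\eta$ gives the instance. □

### C.2. Proof of Theorem 5.1

Let $\beta_0<\beta\le1$ and $\gamma=\frac{e\beta}{2(e-1)}<\beta$. Put $y_j=e\,x_j(\gamma)/\gamma$. The first inequality in (2) becomes
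$$y_j^2+(e-2)y_j\le(e-1)(\beta_0/\beta)^2<e-1 .$$
Hence $y_j<1$. The left side is then at least $(e-1)y_j^2$, so $y_j\le\beta_0/\beta$. Now (3) gives the bound on $V_I(\beta)$.

If $\beta_0<1$, the sets $\bigcap_iC_i(\beta)$ for $\beta>\beta_0$ are nonempty, compact and nested. Any point of their intersection is $\beta_0$-rankwise proportional. If $\beta_0\ge1$, every model is.

For the converse, apply Lemma 6 with $K=[-1,1]$, $v_1(x)=x$, and $v_i(x)=-x$ for $i\ge2$. Here $p=1/2$, and we take $\sqrt\delta/2$ as the rank parameter. The hypothesis reads $\delta>3\delta/4$, so it holds. Every model has $v_1\le0$ or $v_2\le0$. Its rank is therefore at least $\sqrt\delta/2$ for some agent. □

### C.3. Proof of Theorem 5.2

Let $\kappa=\delta/\beta^2$, so that $\kappa\to0$ and $n\kappa\to\infty$.

*Lower bound.* Fix $0<\varepsilon<1/2$ and a concave instance with $\delta(I)\le\delta$. We have
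$$\int_{\varepsilon\beta}^{(1-\varepsilon)\beta}g\,dg=(1-2\varepsilon)\frac{\beta^2}2.$$
By the second inequality in (2), some $\gamma\in[\varepsilon\beta,(1-\varepsilon)\beta]$ therefore satisfies
$$\sum_{j\ge2}\frac{x_j(\gamma)}\gamma\le\frac{n\kappa}{1-2\varepsilon}.$$
By the first inequality in (2), each term obeys
$$\frac{x_j(\gamma)}{\gamma}\le\frac{\delta}{2\gamma(\beta-\gamma)}\le\frac\kappa\varepsilon,$$
which is eventually less than $1/e$. Using (3) and $1-y\ge e^{-y/(1-y)}$, we obtain
$$V_I(\beta)\ge\varepsilon\beta\exp\Big(-\frac{e\,n\kappa}{(1-2\varepsilon)(1-e\kappa/\varepsilon)}\Big).$$
This bound does not depend on the instance. Hence
$$\liminf\frac{\ln(V^*/\beta)}{n\kappa}\ge-\frac e{1-2\varepsilon},$$
and we let $\varepsilon\to0$.

*Upper bound.* Put $p=(1-4\kappa)\kappa$. For small $\kappa$,
$$\frac{p(1+p)}{(1-p)^2}=\kappa\big(1-\kappa+O(\kappa^2)\big)<\kappa .$$
Let $r=\lfloor ep(n-1)\rfloor$, which is eventually at least $2$. By Lemma 4, $p_{n,r}\le p$. Lemma 6 therefore applies to $K=P_{n,r}$ and $v_i(x)=x_i$, with the fraction $p_{n,r}$. It gives a concave instance with $\delta(I)\le\delta$ and
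$$V_I(\beta)=\frac{\beta\,F_{n,r}}{1-p_{n,r}}\le2\beta K_{ep}\sqrt{1+epn}\;e^{-epn}.$$
Since $K_{ep}$ is bounded, $p=(1-o(1))\kappa$ and $n\kappa\to\infty$, the right side equals $\beta\exp(-(e+o(1))n\kappa)$. □
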